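# The Price of a Behavior Policy with Memory in Offline Reinforcement Learning with Trajectory-Wise Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning (RL) from per-step rewards works whether or not the policy that collected the data has memory. When only a trajectory-wise reward is recorded, existing guarantees assume either coverage at the level of whole trajectories or a Markov behavior policy. In this work, we ask what can be learned when the behavior policy has arbitrary memory but plays every action with probability at least $p$, as any $\epsilon$-greedy agent does. For MDPs with $S$ states and horizon $H$, where $\log H\lesssim S\lesssim H$, we show that the worst-case sample complexity under per-step coverage of an optimal policy is $\exp(\Theta(\sqrt{SH}\log(1/p)))$. The lower bound holds even for a mixture of two noisy constant policies. The upper bound is attained by least-squares reward redistribution followed by pessimistic value iteration. It extends to every $d$-dimensional linear MDP, with $d$ in place of $S$ and at most a further $\sqrt{\log d}$ factor in the exponent. The main tool is a comparison inequality for trajectory feature covariance matrices that needs no Markov property.

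## I. Introduction

In many applications of RL, an episode receives a single score and its individual steps receive none. Xu, Wang, Zou and Liang [1] initiated the offline theory of this setting. Their algorithm, PARTED, splits the scores into per-step proxy rewards by least squares and then plans pessimistically. Its analysis asks the data to be well explored in two senses: the per-step feature covariances must be well conditioned, and so must the covariance $\overline M$ of the stacked trajectory features.

Later work showed that per-step coverage alone suffices, at a cost polynomial in the horizon [2], [3]. These results take the behavior policy to be Markov, which is a substantial restriction. Human operators and recurrent agents have memory. So does a replay buffer that pools two Markov policies, because the early actions of an episode reveal which policy is acting. With per-step rewards none of this matters [4]. With trajectory-wise rewards, a policy with memory can arrange for late rewards to cancel early ones, so that the score reveals neither.

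The usual safeguard is to inject action noise. If every action has probability at least $p$, importance weighting gives a sample complexity of order $p^{-H}$. *How much trajectory-level coverage does action noise provide when the behavior policy has memory?*

### A. Main Contributions

We show that the answer lies strictly between polynomial and exponential in $H$, and that it depends on the dimension of the dynamics.

First, in a linear MDP, the trajectory covariance of any such behavior policy dominates that of every policy it covers step by step, up to a factor $\exp(\widetilde{\mathcal O}(\sqrt{dH}))$ (Theorem 1).

Second, a variant of PARTED turns this into a suboptimality bound, with unknown transitions and an unknown behavior policy (Theorem 2).

Third, we construct MDPs with $S$ states in which every learner needs $p^{-\Omega(\sqrt{SH})}$ trajectories, although one trajectory with per-step rewards would suffice (Theorem 3). This determines the exponent up to a constant for finite state spaces, and up to $\sqrt{\log d}$ for linear MDPs (Corollary 1).

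To our knowledge, no subexponential bound was previously available for this class of behavior policies.

### B. Related Works

**Trajectory-Wise Reward RL.** Least-squares redistribution was analyzed online in [5], [6] and offline in [1]. The closest result to ours is the change of trajectory measure lemma of Jia, Rakhlin and Xie [2]. It gives the conclusion of Theorem 1 with a factor $\mathcal O(H^3)$ for Markov policies. We follow their plan of showing that a partial sum of rewards is nearly determined by the current state. Their proof uses the conditional independence of past and future, which is unavailable here. Ren and Xie [3] obtain sharp rates under single-policy coverage, again for Markov behavior policies. Their exponential lower bound concerns non-additive scores, whereas our scores are exact sums.

**Decisions with Finite Memory.** With two actions, our behavior policies are Santha–Vazirani sources [7]. Our hard instance embeds a time-varying finite-memory hypothesis test, of the kind introduced by Cover [8]. The idea that few states can carry only few likelihood ratios goes back to Hellman and Cover [9]. A square-root trade-off between width and length also arises in deterministic approximate counting [10], from which we borrow the device of counting successful blocks.

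## II. Preliminary and Problem Formulation

### A. Episodic Linear MDP

The state space is standard Borel, and the action set is finite with at least two elements. The initial state has a fixed distribution. We write $x_h=(s_h,a_h)$ and $\tau=(x_1,\dots,x_H)$.

**Definition 1 (Linear MDP, as in [1]).** There is a known feature map $\phi$ into $\mathbb R^d$, with $\|\phi\|_2\le1$, such that
$$\mathbb P_h(\cdot|x)=\langle\phi(x),w_h^*(\cdot)\rangle,\qquad R_h(x)=\langle\phi(x),\theta_h^*\rangle\in[0,1].$$
Here $\|\theta_h^*\|_2\le\sqrt d$, and $\|\int g\,dw_h^*\|_2\le\sqrt d$ whenever $|g|\le1$.

An MDP with $S$ states and $A$ actions is linear with $d=SA$. A policy may depend on the whole history. Its value is $J(\pi)=\mathbb E_\pi\sum_hR_h(x_h)$.

### B. Trajectory-Wise Reward and Behavior Policies with Memory

The dataset consists of $N$ independent pairs $(\tau,r(\tau))$ collected by an unknown policy $\mu$. As in [1], $r(\tau)\in[0,H]$ and $\mathbb E[r(\tau)|\tau]=\sum_hR_h(x_h)$.

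**Assumption 1 (Action Noise).** After every history, $\mu$ plays each action with probability at least $p>0$.

Coverage is measured one step at a time. Let $C(\pi)$ be the least $C$ such that, for every $h$, the law of $x_h$ under $\pi$ is at most $C$ times its law under $\mu$.

Let $\Phi(\tau)$ stack $\phi(x_1),\dots,\phi(x_H)$, and put $\overline M_\pi=\mathbb E_\pi[\Phi\Phi^\top]$. For $H\ge2$ this matrix is always singular. Indeed, $u=\int dw_1^*$ satisfies $\langle\phi,u\rangle\equiv1$, so $(u,-u,0,\dots,0)$ lies in its kernel. We therefore compare covariance matrices with each other instead of bounding a smallest eigenvalue.

**Notations.** The letter $c$ denotes absolute constants, and $\|\cdot\|_\mu$ is the $L^2$ norm under $\mu$. Define
$$\kappa=\sqrt{HL\ln(1/p)},\qquad L=\ln(4H)+4d\ln(d/p).\tag{1}$$
If there are at most $S$ states, all results also hold with
$$L=\ln(4H)+2S\ln(1/p).\tag{2}$$

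## III. Algorithm

We keep the two stages of PARTED and change how the error of the proxy reward is penalized. Assume $N\ge H+1$, and take disjoint subsets $\mathcal D_0,\dots,\mathcal D_H$ of the data, each of size $n=\lfloor N/(H+1)\rfloor$.

**Algorithm 1.**

1. **Reward Redistribution.** Minimize $\sum_{\tau\in\mathcal D_0}\big(\sum_h\langle\phi(x_h),\theta_h\rangle-r(\tau)\big)^2$ subject to $\|\theta_h\|_2\le\sqrt d$ and $0\le\langle\phi(\cdot),\theta_h\rangle\le1$. Set $\widehat R_h=\langle\phi,\widehat\theta_h\rangle$ and $\widehat V_{H+1}=0$.
2. For $h=H,\dots,1$:
   - **Transition Value Estimation.** Set $\Lambda_h=I+\sum_{\mathcal D_h}\phi(x_h)\phi(x_h)^\top$ and $\widehat w_h=\Lambda_h^{-1}\sum_{\mathcal D_h}\phi(x_h)\widehat V_{h+1}(s_{h+1})$.
   - **Penalty.** Set $b_h(x)=\|\phi(x)\|_{\Lambda_h^{-1}}$. Let $\widehat Q_h$ be $\widehat R_h+\langle\phi,\widehat w_h\rangle-\beta b_h$, clipped to $[-2H(H-h+1),\,H-h+1]$.
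   - Let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and set $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.

The one-block-hot penalty of [1] is absent. It measures the uncertainty of an individual reward $R_h(x)$, which scores do not identify. We will instead control the proxy reward up to potential-based shaping, and charge the remaining error to $b_h$.

## IV. Main Results

### A. Trajectory Covariance under a Behavior Policy with Memory

**Theorem 1.** Consider a linear MDP and suppose Assumption 1 holds. For all bounded measurable $f_1,\dots,f_H$ and every policy $\pi$, the sum $F(\tau)=\sum_hf_h(x_h)$ satisfies
$$\mathbb E_\pi F^2\le256H^2e^{10\kappa}\,C(\pi)\,\mathbb E_\mu F^2 .$$
In particular, $\overline M_\pi\preceq256H^2e^{10\kappa}C(\pi)\,\overline M_\mu$.

The functions $f_h$ need not be linear. The matrix inequality therefore also holds for any other bounded reward features, such as the neural tangent features of [1].

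**Discussion of Proof of Theorem 1.** Call the deviation of a partial sum from its median, given the current state, the *offset*. If $F$ is nearly constant under $\mu$, then $\mu$ must cancel every offset before the episode ends. Action noise delays the cancellation by $m$ steps with probability about $p^m$.

To cancel a delayed offset without creating new ones, $\mu$ must steer the affected histories into states that other histories rarely visit. We measure this separation at a likelihood-ratio threshold. Because the transitions have rank at most $d$, one step can improve the separation at only $\mathcal O(d)$ thresholds of a geometric sequence. Among $m$ thresholds, some threshold thus sees only $\mathcal O(dH/m)$ improvements in the whole episode. Balancing $m$ against $dH/m$ gives $\sqrt{dH}$.

### B. Suboptimality of Algorithm 1

**Theorem 2.** Consider a linear MDP and suppose Assumption 1 holds. Let $\iota=\ln(2dHN)$ and $\beta=c\,e^{5\kappa}H^2\sqrt{d\iota/p}$, with $c$ large enough. Then, for every policy $\pi$,
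$$\mathbb E\big[J(\pi)-J(\widehat\pi)\big]\le\mathcal O\left(e^{5\kappa}\,dH^{7/2}\sqrt{\frac{C(\pi)\,\iota}{pN}}\right).$$

Only the comparator has to be covered, and the algorithm uses no information about $\mu$ other than $p$.

### C. Lower Bound

**Theorem 3.** Suppose
$$p\le\tfrac14,\qquad 8+\frac{80\ln H}{\ln(1/p)}\le S\le\frac H2,\tag{3}$$
and put $\Gamma=p^{-\sqrt{SH}/320}$. Let $\mu$ draw a uniform sign $\xi$ once per episode, and then play $\xi$ with probability $1-p$ and $-\xi$ otherwise, independently at each step. There are two MDPs with at most $S$ states, actions $\pm1$, common deterministic transitions and deterministic rewards such that:

1. Each has an optimal Markov policy $\pi^*$ with $C(\pi^*)\le3$.
2. The difference $F$ of their scores satisfies $\mathbb E_{\pi^*}F^2\ge\frac12\Gamma\,\mathbb E_\mu F^2>0$.
3. If $N\le\Gamma/4$, every learner has expected suboptimality at least $H/16$ on one of them, even if it knows $\mu$ and the transitions.

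The difficulty needs both memory and trajectory-wise feedback. With per-step rewards, one trajectory identifies the MDP. Under the Markov policy with the same per-step marginals as $\mu$, each score identifies it with constant probability.

**Corollary 1.** Assume (3), and fix $1/H\le\epsilon<H/16$. Consider two-action instances that satisfy Assumption 1 and have an optimal policy with $C(\pi^*)\le3$. Let $N^*$ be the minimax number of trajectories needed for expected suboptimality $\epsilon$. Over MDPs with $S$ states,
$$\ln N^*=\Theta\big(\sqrt{SH}\,\ln(1/p)\big).$$
Over linear MDPs of dimension $d=2S$,
$$\Omega\big(\sqrt{dH}\,\ln(1/p)\big)\le\ln N^*\le\mathcal O\big(\sqrt{dH\ln(d/p)\ln(1/p)}\big).$$

This follows from Theorems 2 and 3, because (3) makes $\ln(4H)$ the smaller term in (1) and (2). The two bounds for linear MDPs have the same order when $p\le d^{-\Omega(1)}$. When $S$ is proportional to $H$, the exponent of importance weighting cannot be improved in order.

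## V. Conclusion

With trajectory-wise rewards, memory in the behavior policy raises the sample complexity from polynomial to $\exp(\widetilde\Theta(\sqrt{dH}))$, even in the presence of action noise. Least-squares redistribution with a per-step penalty attains this exponent. Two gaps remain. We do not know whether the factor $\sqrt{\log d}$ is necessary for linear MDPs at constant $p$, and our lower bound does not cover state spaces smaller than those in (3).

## Appendix A. Proof Flow of Theorem 1

Probabilities are under $\mu$ unless indicated. After step $H$, extend each episode by a single terminal state with a single action, and set $f_t=0$ for $t>H$.

Let $y_t=\sum_{h<t}f_h(x_h)$, and let $G_t(s)$ be the lower median of $y_t$ given $s_t=s$. Define the offset and its increment by
$$o_t=y_t-G_t(s_t),\qquad \eta_t=o_{t+1}-o_t=G_t(s_t)+f_t(x_t)-G_{t+1}(s_{t+1}).$$
Thus $o_1=0$, $G_{H+1}$ is a constant, and $o_t=F-G_{H+1}$ for all $t>H$. The increment $\eta_t$ depends only on $(x_t,s_{t+1})$, and
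$$F=G_{H+1}+\sum_{t=1}^H\eta_t.\tag{4}$$

The following lemma, proved in Appendix B, is the main technical result.

**Lemma 1.** For all $t\le H+1$, $\|o_t\|_\mu^2\le8e^{10\kappa}\|o_{H+1}\|_\mu^2$.

Since $G_{H+1}$ is a median of $F$, we have $|G_{H+1}|\le\sqrt2\|F\|_\mu$. Lemma 1 then gives $\|o_t\|_\mu\le7e^{5\kappa}\|F\|_\mu$, and hence
$$\|\eta_t\|_\mu\le14e^{5\kappa}\|F\|_\mu.\tag{5}$$
Moreover, $\mathbb E_\pi\eta_t^2\le C(\pi)\mathbb E_\mu\eta_t^2$. The triangle inequality applied to (4) yields
$$(\mathbb E_\pi F^2)^{1/2}\le16He^{5\kappa}\sqrt{C(\pi)}\,\|F\|_\mu .$$
Taking $f_h=\langle\phi,\theta_h\rangle$ gives the matrix inequality. ∎

## Appendix B. Proof of Lemma 1

Set $(D,W)=(2d,(d/p)^2)$ for (1), and $(D,W)=(S,p^{-2})$ for (2). With $K=W^D$, both cases read $L=\ln(4HK)$.

### Step I. Action noise preserves offsets

**Lemma 2.** For all $t,m\ge1$ there is a law $Q$ of $(x_1,\dots,x_{t+m})$ such that:

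- $p^{m+1}Q\le\Pr$ as measures;
- $x_{t+m}$ has the same law under $Q$ and $\Pr$;
- $Q(|o_{t+m}|>z)\ge\frac12\Pr(|o_t|>2z)$ for all $z>0$.

*Proof.* Draw a trajectory from $\mu$ and keep $(x_t,\dots,x_{t+m})$. Replace the earlier steps by an independent draw from their conditional law given $s_t$. Call the resulting law $Q$. The second claim is immediate.

Consider two pasts that end in the same $s_t$. The conditional laws of the kept part have identical transition factors, and each of their $m+1$ action factors lies in $[p,1]$. This proves the first claim.

Under $Q$, write $o_{t+m}=o_t+v$, where $v$ is determined by the kept part. Given that part, $o_t$ has its $\mu$-law given $s_t$, which has median zero. If $|v|\le z$, then $|o_t|>2z$ implies $|o_t+v|>z$. If $|v|>z$, then $|o_t+v|>z$ has conditional probability at least $1/2$. Averaging proves the third claim. ∎

Suppose first that $L\ge H\ln(1/p)$. Lemma 2 with $m=H$ gives
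$$\Pr(|o_t|>2z)\le2p^{-H-1}\Pr(|o_{H+1}|>z).$$
Since $p^{-H-1}\le e^{2\kappa}$ in this case, integration against $8z\,dz$ proves Lemma 1.

From now on assume $L<H\ln(1/p)$, and set
$$m=\Big\lceil\sqrt{HL/\ln(1/p)}\Big\rceil,\qquad \rho=(4Km)^{-1/m}.$$
Because $L\ge2\ln(1/p)$, we have $2\le m\le H$. Also $\rho^m\le1/4\le(1-1/m)^m$, so
$$4K\rho^m=1/m\le1-\rho.\tag{6}$$

### Step II. An overlap potential

Fix $z>0$ and let $z_t=z\rho^{t-1}$. Define the events
$$A_t=\{|o_t|>z_t\},\qquad B_t=\{|\eta_t|>z_t-z_{t+1}\}.$$
Then $A_t\setminus B_t\subseteq A_{t+1}$. For an integer $j\ge0$, put $\gamma=p^{m+1}W^{-j}$ and
$$\psi_t=\mathbb E\min\Big\{\frac{\Pr(A_t|x_t)}\gamma,1\Big\}
=\min_{0\le g\le1}\Big\{\frac{\mathbb E[1_{A_t}g(x_t)]}\gamma+\mathbb E[1-g(x_t)]\Big\}.\tag{7}$$
The events $A_t$ and $B_t$ do not depend on $j$.

At time $t+m$, the first two claims of Lemma 2 bound the expression being minimized from below by
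$$\mathbb E_Q[1_{A_{t+m}}g+1-g]\ge Q(A_{t+m}).$$
The third claim then gives
$$\Pr(|o_t|>2z_{t+m})\le2\psi_{t+m}.\tag{8}$$
On $B_t$, one of $|o_t|$ and $|o_{t+1}|$ exceeds $(1-\rho)z_t/2$, which is at least $2z_{t+m}$ by (6). Therefore
$$\Pr(B_t)\le2\psi_{t+m}+2\psi_{t+m+1}.\tag{9}$$

### Step III. One step affects few thresholds

**Lemma 3.** For each $t\le H$, the inequality
$$\psi_t\le\psi_{t+1}+K\Pr(B_t)$$
holds for all but at most $D$ values of $j$. For every $j$, it holds with the right side multiplied by $1/p$.

*Proof.* Let $g$ attain (7) at time $t+1$. Put $g^+(s)=\max_ag(s,a)$, $g^-(s)=\min_ag(s,a)$ and $\Delta=g^+-g^-$. By Assumption 1,
$$g^-+p\Delta\le\mathbb E[g(x_{t+1})\mid x_1,\dots,x_t,s_{t+1}]\le g^+-p\Delta,\tag{10}$$
where both bounds are evaluated at $s_{t+1}$. The conditioning variables determine $A_{t+1}$.

*Finite state space.* Let $\lambda(s)=\Pr(A_{t+1}|s_{t+1}=s)/\gamma$. Using (10) and $g^-+(1-g^+)+\Delta=1$, we get
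$$\psi_{t+1}\ge\mathbb E\big[\lambda g^-+(1-g^+)+p(1+\lambda)\Delta\big]\ge\mathbb E\min\{\lambda,1,p(1+\lambda)\}.$$
The last minimum is always at least $p\min\{\lambda,1\}$, and it equals $\min\{\lambda,1\}$ unless $p<\lambda<1/p$. Each state satisfies $p<\lambda<1/p$ for at most one $j$.

Now use the function $x\mapsto\Pr(B_t^c,\ \lambda(s_{t+1})<1\mid x_t=x)$ in (7) at time $t$. This gives
$$\psi_t\le\mathbb E\min\{\lambda,1\}+\Pr(B_t),$$
which completes this case.

*Linear MDP.* Let $u^\pm=\mathbb P_tg^\pm$, $w=u^+-u^-$ and $q(x)=\Pr(B_t|x_t=x)$. The function $w$ is nonnegative. It belongs to the space $\mathcal U$ of linear functions of $\phi(x_t)$, taken modulo almost sure equality, and $\dim\mathcal U\le d$. When $t=H$, we have $w=0$.

For $0\le i<2d$, define
$$\lambda_{ij}=\min\{\Pr(A_t|x_t)/\gamma,\ W^i\},\qquad \|u\|_{ij}=\mathbb E[\lambda_{ij}|u(x_t)|],\qquad \|u\|_0=\mathbb E|u(x_t)|.$$
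By (10) and $A_t\setminus B_t\subseteq A_{t+1}$,
$$\gamma^{-1}\mathbb E[1_{A_{t+1}}g]\ge\gamma^{-1}\mathbb E\big[1_{A_t}(u^-+pw-q)_+\big]\ge\mathbb E\big[\lambda_{ij}(u^-+pw-q)\big].$$
Also by (10), $\mathbb E[1-g]\ge\mathbb E[1-u^++pw]$. Since $\lambda_{ij}\le K$, adding these bounds gives
$$\psi_{t+1}+K\Pr(B_t)\ge\|u^-\|_{ij}+\|1-u^+\|_0+p\big(\|w\|_{ij}+\|w\|_0\big).\tag{11}$$

For every real $u$, we have $\lambda_{ij}|u|+|1-u|\ge\min\{\lambda_{ij},1\}$, and the right side has expectation $\psi_t$. Given any decomposition $w=v+v'$, take $u=u^-+v$ to obtain
$$\psi_t\le\|u^-\|_{ij}+\|1-u^+\|_0+\|v\|_{ij}+\|v'\|_0.\tag{12}$$
With $v=0$, (11) and (12) prove the claim with the factor $1/p$.

To remove that factor, define
$$\sigma_k(i,j)=\inf_{V\subseteq\mathcal U,\ \dim V=k}\ \sup_{0\ne u\in V}\frac{\|u\|_{ij}}{\|u\|_0},\qquad 1\le k\le\dim\mathcal U .$$
Say that $k$ *blocks* the cell $(i,j)$ if $p/d<\sigma_k(i,j)<d/p$. If some cell in column $j$ is not blocked, Lemma 4 in Appendix E gives a decomposition with
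$$\|v\|_{ij}+\|v'\|_0\le p(\|w\|_{ij}+\|w\|_0).$$
Then (11) and (12) give the claim without the factor $1/p$.

It remains to count the columns in which all $2d$ cells are blocked. If $i'>i$ and $j'>j$, then $\lambda_{i'j'}\ge W\lambda_{ij}$, so $\sigma_k(i',j')\ge W\sigma_k(i,j)$. Hence the same $k$ cannot block both cells. In other words, every row that $k$ blocks in a later column is at most every row that it blocks in an earlier column.

Let $n_{kj}$ be the number of cells that $k$ blocks in column $j$. This ordering implies
$$\sum_j(n_{kj}-1)_+\le2d-1\quad\text{for each }k.$$
A fully blocked column has $\sum_k(n_{kj}-1)_+\ge2d-d=d$. There are therefore fewer than $2d$ such columns. ∎

### Step IV. Choosing one threshold

Let $j_0=\lceil\kappa/\ln W\rceil$. By Lemma 3, some $j\in\{0,\dots,j_0-1\}$ is exceptional at no more than $DH/j_0$ steps. Fix this $j$. Set $c_t=1/p$ at those steps and $c_t=1$ at the others. By (9),
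$$\psi_t\le c_t\big(\psi_{t+1}+2K\psi_{t+m}+2K\psi_{t+m+1}\big),\qquad t\le H.$$

Put $X=\gamma^{-1}\Pr(|o_{H+1}|>z\rho^{H+m})$. Then $\psi_t\le X$ for $H<t\le H+m+1$. By (6), $\rho+2K\rho^m+2K\rho^{m+1}\le1$. Backward induction therefore gives
$$\psi_t\le X\rho^{-(H+m+1-t)}\prod_{t\le h\le H}c_h,\qquad t\le H+m+1.$$
Combining this with (8), we obtain for every $t\le H+1$
$$\Pr(|o_t|>2z)\le2\,p^{-(m+1)-DH/j_0}\,W^{j_0-1}\rho^{-H}\,\Pr\big(|o_{H+1}|>z\rho^{H+m}\big).$$
The constant does not depend on $z$. Integration against $8z\,dz$ yields
$$\|o_t\|_\mu^2\le8\,p^{-(m+1)-DH/j_0}\,W^{j_0-1}\rho^{-(3H+2m)}\,\|o_{H+1}\|_\mu^2 .$$
Finally, our choices of $m$ and $j_0$ give
$$p^{-(m+1)}\le e^{3\kappa},\quad p^{-DH/j_0}\le e^\kappa,\quad W^{j_0-1}\le e^\kappa,\quad \rho^{-(3H+2m)}\le e^{5HL/m}\le e^{5\kappa}.$$
This proves Lemma 1. ∎

## Appendix C. Proof of Theorem 2

We apply Lemma 5 $\mathcal O(H)$ times with $\delta=1/(HN)$. The failure events contribute $\mathcal O(H/N)$ to the expectation, so we work on their complement.

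**Step I. Error of the proxy reward.** Take $f_h=\widehat R_h-R_h$, so that $|f_h|\le1$. The regression class has log covering number $\mathcal O(dH\iota)$. Lemma 5(a) gives $\|F\|_\mu^2\le c\,dH^3\iota/n$.

Choose the medians so that $|G_t|\le t-1$ everywhere. Then $|\eta_t|\le2H$. Following the one-step-back device for low-rank MDPs [11], define
$$v_t(s)=\max_a\int|\eta_t(s,a,s')|\,\mathbb P_t(ds'|s,a),\qquad u_h=\mathbb P_hv_{h+1}\ \ (h<H),\qquad u_H=0.$$
Each $u_h$ takes values in $[0,2H]$ and has the form $\langle\phi,\zeta_h\rangle$ with $\|\zeta_h\|_2\le2H\sqrt d$.

Assumption 1 gives $\|v_t\|_\mu\le p^{-1/2}\|\eta_t\|_\mu$, and Jensen's inequality gives $\|u_h\|_\mu\le\|v_{h+1}\|_\mu$. Put $\varepsilon=16p^{-1/2}e^{5\kappa}\|F\|_\mu$. By (4) and (5), we have $\|u_h\|_\mu\le\varepsilon$, and every policy $\pi'$ satisfies
$$|\mathbb E_{\pi'}F|\le\varepsilon+\sum_h\mathbb E_{\pi'}u_h(x_h).\tag{13}$$

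**Step II. Pessimism.** Condition on $\mathcal D_0,\mathcal D_{h+1},\dots,\mathcal D_H$, which fixes $u_h$ and $\widehat V_{h+1}$. Lemma 5(b) gives
$$|\langle\phi,\widehat w_h\rangle-\mathbb P_h\widehat V_{h+1}|\le cH^2\sqrt{d\iota}\,b_h\le\beta b_h/2 .$$
Lemma 5(c) gives $\|\zeta_h\|_{\Lambda_h}^2\le4H^2d+2n\varepsilon^2+cH^2\iota$, so $u_h\le\beta b_h/2$.

Let $\widetilde R_h=\widehat R_h-u_h\in[-2H,1]$, and let $\widetilde J$ denote values under this reward. The function $\widetilde R_h+\mathbb P_h\widehat V_{h+1}$ lies in the clipping interval. Hence
$$0\le\widetilde R_h+\mathbb P_h\widehat V_{h+1}-\widehat Q_h\le2\beta b_h.$$
As in [4], telescoping along $\widehat\pi$ and along $\pi$ gives
$$\widetilde J(\widehat\pi)\ge\mathbb E\widehat V_1(s_1)\ge\widetilde J(\pi)-2\beta\sum_h\mathbb E_\pi b_h.$$
By (13), $J(\widehat\pi)\ge\widetilde J(\widehat\pi)-\varepsilon$ and $J(\pi)\le\widetilde J(\pi)+\varepsilon+2\sum_h\mathbb E_\pi u_h$. Therefore
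$$J(\pi)-J(\widehat\pi)\le2\varepsilon+3\beta\sum_h\mathbb E_\pi b_h.\tag{14}$$

**Step III. Sum of the penalties.** Let $\phi'$ be a fresh step-$h$ feature drawn under $\mu$. Since $\Lambda_h\succeq I$,
$$\|\phi'\|^2_{\Lambda_h^{-1}}\le2\|\phi'\|^2_{(\Lambda_h+\phi'\phi'^\top)^{-1}}.$$
By exchangeability, the right side has expectation at most $2d/(n+1)$. The expectation of $\mathbb E_\pi b_h$ over the data is thus at most $\sqrt{2dC(\pi)/n}$. Substituting into (14) completes the proof. ∎

## Appendix D. Proof of Theorem 3

**Step I. A test with $S$ states.** Let $k$ be the smallest odd integer that is at least $20\ln H/\ln(1/p)$. Set
$$q=\lfloor S/(4k)\rfloor,\qquad \ell=\big\lfloor\sqrt{H/(8kq)}\big\rfloor.$$
Condition (3) ensures $q,\ell\ge1$. Hence $kq\ge S/8$ and $kq\ell\ge\sqrt{SH}/16$.

The test reads actions in groups of $k$ and converts each group into a symbol by majority vote. It reads $q(\ell+1)$ consecutive rows of $\ell$ symbols. Its verdict is $+1$ if at least $q$ rows consist entirely of $+1$, and $-1$ otherwise.

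The test lasts $kq\ell(\ell+1)\le H/4$ steps. It stores the count within the current group, one flag for the current row, and the number of all-$(+1)$ rows capped at $q$. Since transitions may depend on $h$, this takes at most $2k(q+1)\le S$ states.

Given $\xi$, the symbols are independent. By the Chernoff bound and $p\le1/4$, each differs from $\xi$ with probability at most
$$(4p(1-p))^{k/2}\le p^{k/10}\le H^{-2}.$$
A wrong verdict needs at least $q\ell$ wrong symbols. For $\xi=-1$, it needs $q$ entirely wrong rows. For $\xi=+1$, it needs more than $q\ell$ rows that each contain a wrong symbol. A union bound shows that, for either value of $\xi$, the error probability is at most
$$\epsilon_0:=(Hp^{k/10})^{q\ell}\le p^{kq\ell/20}\le\min\{1/\Gamma,\,1/H\}.$$

**Step II. The two MDPs.** Let $T=\lfloor H/4\rfloor$. For $\theta=\pm1$, an episode proceeds as follows.

1. Run the test and obtain a verdict $Y_1$.
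2. Keep $Y_1$ in the state for $T$ steps, paying $(1+\theta Y_1)/2$ per step.
3. Reset to a fixed state, run the test again and obtain $Y_2$.
4. Keep $Y_2$ in the state for $T$ steps, paying $(1-\theta Y_2)/2$ per step.

Any remaining steps are spent in a single state, and all other rewards are zero. The score is
$$r(\tau)=T+\theta T(Y_1-Y_2)/2.$$
The optimal value is $2T$, attained when $(Y_1,Y_2)=(\theta,-\theta)$.

**Step III. Coverage.** Before the reset, let $\pi^*$ follow the component $\xi=\theta$ of $\mu$, conditioned on $Y_1=\theta$. Afterwards, let it follow the component $\xi=-\theta$, conditioned on $Y_2=-\theta$.

Conditioning a Markov chain on a later state preserves the Markov property, and the transitions are deterministic. So $\pi^*$ is a Markov policy, and it is optimal. Each component has weight $1/2$, and each conditioning event has probability at least $1-\epsilon_0$. Hence $C(\pi^*)\le2/(1-\epsilon_0)\le3$, which is claim 1.

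**Step IV. Indistinguishability.** Under $\mu$, $\Pr(Y_1\ne Y_2)$ is positive and at most $2\epsilon_0$. The score difference $F=T(Y_1-Y_2)$ thus satisfies $0<\mathbb E_\mu F^2\le8T^2\epsilon_0$, while $\mathbb E_{\pi^*}F^2=4T^2$. This is claim 2.

Generate the two datasets from the same trajectories. If $N\le\Gamma/4$, they coincide with probability at least $1-2N\epsilon_0\ge1/2$. For any fixed policy, the two values sum to $2T$, so the two suboptimalities also sum to $2T$. The learner's two expected suboptimalities therefore sum to at least $T$. One of them is at least $T/2\ge H/16$, which is claim 3. ∎

## Appendix E. Other Useful Lemmas

**Lemma 4.** Let $\|\cdot\|$ be a seminorm and $\|\cdot\|_0$ a norm on a real space of dimension at most $d$. Put $\sigma_k=\inf_{\dim V=k}\sup_{0\ne u\in V}\|u\|/\|u\|_0$. If no $\sigma_k$ lies in $(p/d,d/p)$, then every $w$ can be written as $v+v'$ with
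$$\|v\|+\|v'\|_0\le p(\|w\|+\|w\|_0).$$

*Proof.* John's theorem [12] gives a Euclidean norm with $|u|_0\le\|u\|_0\le\sqrt d\,|u|_0$. Applied modulo the kernel of $\|\cdot\|$, it also gives a Euclidean seminorm with $|u|\le\|u\|\le\sqrt d\,|u|$.

Take a basis $(e_k)$ that is orthogonal for both quadratic forms. By the Courant–Fischer theorem, the ordered ratios $|e_k|/|e_k|_0$ are within a factor $\sqrt d$ of the $\sigma_k$. Each ratio is therefore either at most $p/\sqrt d$ or at least $\sqrt d/p$.

Let $v$ and $v'$ be the components of $w$ along the first and second kinds of basis vectors. Then
$$\|v\|\le\sqrt d\,|v|\le p|v|_0\le p\|w\|_0,\qquad \|v'\|_0\le\sqrt d\,|v'|_0\le p|v'|\le p\|w\|.\qquad∎$$

**Lemma 5 (Standard Concentration Bounds).** For $n$ i.i.d. samples, each of the following holds with probability at least $1-\delta$.

(a) *Least squares* [13, Ch. 11]. Suppose the labels and a function class take values in $[0,H]$, and the class contains the regression function $g^*$. Let $\mathcal N$ be its $1/n$-covering number in the supremum norm. Then the least-squares estimate satisfies $\mathbb E(\widehat g-g^*)^2\le cH^2\ln(2\mathcal N/\delta)/n$.

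(b) *Ridge regression* [14, Thm. 2]. Suppose $\|\phi_i\|_2\le1$, the labels are bounded by $B$ in absolute value, and their conditional means are $\langle\phi_i,w\rangle$ with $\|w\|_2\le B\sqrt d$. With $\Lambda=I+\sum_i\phi_i\phi_i^\top$, the ridge estimate satisfies $\|\widehat w-w\|_\Lambda\le cB\sqrt{d\ln(2n/\delta)}$.

(c) *Bernstein's inequality.* If $Z_i\in[0,B]$, then $\sum_iZ_i\le2n\mathbb EZ_1+cB\ln(1/\delta)$.
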